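# Identifiability and Finite Oracle Complexity of Derivative-Free Structured $\mathcal H_\infty$ Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-free policy optimization for structured $\mathcal H_\infty$ synthesis observes one number per controller, the closed-loop $\mathcal H_\infty$ norm. We ask how much of the model these numbers reveal, and show that they typically reveal all of it. Consider almost any plant with $n\ge4$ states, $m$ inputs and $2\le q\le n$ outputs. Its cost on an arbitrarily small open set of static gains determines the order, the system matrices and the weights up to trivial symmetries, provided the peak frequency there is neither $0$ nor $\pi$. With $N=n^2+n(m+q+1)+m(m+1)/2-1$, exact values at $N+1$ random such gains suffice, and no adaptive method identifies the plant from fewer than $N$. Consequently, a method that is not told the order and queries only stabilizing gains can stop after finitely many evaluations with an exact global minimizer. With an inexact oracle, $N+1$ evaluations of accuracy $O(\epsilon)$ give global suboptimality $\epsilon$. These results bound the number of evaluations, not the running time.

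## 1 Introduction

Policy optimization designs a controller without first building a model. For $\mathcal H_\infty$ synthesis with static output feedback, Guo, Keivan, Dullerud, Seiler and Hu [1] showed that $O(\delta^{-1}\epsilon^{-4})$ evaluations of the closed-loop norm produce a $(\delta,\epsilon)$-stationary gain. Their oracle appears to say very little about the plant, for two reasons.

- It reports one singular value at one frequency. It reports neither that frequency nor the worst-case direction, and it contains no phase information.
- The queries must be stabilizing. The set of stabilizing gains can be disconnected, so a local method may never visit the component containing the optimum.

This paper asks whether the appearance is correct: *can two different plants have the same $\mathcal H_\infty$ cost near a given controller?* Our contributions are as follows.

1. *Landscape.* For almost every plant with at least four states and two outputs, the cost near any resonant gain determines the plant up to trivial symmetries (Theorem 3.2). Here resonant means that the peak is not at frequency $0$ or $\pi$. The conclusion fails without resonance, and it fails for single-input single-output plants (Section 5).
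2. *Exact oracle.* Identification from resonant gains takes $N$ or $N+1$ evaluations (Theorem 3.3). Without knowledge of the order, finitely many stabilizing queries yield a global minimizer over all components (Theorem 3.4).
3. *Inexact oracle.* The same $N+1$ queries give an error proportional to the oracle error (Theorem 4.1).

**Related work.** For general Lipschitz functions, the zeroth-order rate for Goldstein stationarity in dimension $d$ is $O(d\delta^{-1}\epsilon^{-3})$ [2]. With gradients and weak convexity it improves to $\tilde O(d\delta^{-1}\epsilon^{-1})$ [3], and weak convexity of the $\mathcal H_\infty$ cost is shown in [4]. Global guarantees rest on convex liftings. They cover state feedback [5], where $\tilde O(d\epsilon^{-3})$ evaluations suffice [6], and full-order dynamic feedback [7]. These evaluation counts all grow as $\epsilon\to0$, and none of the results gives a global optimum for static output feedback. Our count is independent of $\epsilon$, but it depends on the order and excludes a null set of plants. Cost evaluations are combined with an uncertain model in [8].

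Our passage from an open set to finitely many samples adapts Sontag's dimension count [9]. That argument does not say which parameters are distinguishable, which is the main issue here. Our treatment of that issue is inspired by the reconstruction of algebraic surfaces from silhouettes [10, 11] and of matrix polynomials from spectral curves and eigenvector data [12]. Those results do not apply directly to the special families arising from plants. A related inverse problem, in which all singular values of $zI-A$ are given at every known $z$, is studied in [13]. To our knowledge, identifiability from closed-loop $\mathcal H_\infty$ norms has not been studied.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius and $\operatorname{adj}$ for the adjugate. Projective spaces are complex. A polynomial in one variable is read *as a form of degree $r$* by homogenizing it, so it vanishes at $\infty\in\mathbb P^1$ when its degree is less than $r$. We use standard facts on semialgebraic sets [14], together with generic smoothness, adjunction and the cohomology of projective spaces [15].

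### 2.2 Static output feedback $\mathcal H_\infty$ control

As in [1], the system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=-KCx_t,$$
with $x_t\in\mathbb R^n$ and $K\in\mathbb R^{m\times q}$. A *plant* of order $n$ is a tuple $\theta=(A,B,C,Q,R)$ with $Q,R\succ0$. Put
$$A_K=A-BKC,\qquad M_K=Q+C^{\mathsf T}K^{\mathsf T}RKC,\qquad \mathcal K_\theta=\{K:\rho(A_K)<1\}.$$
For $K\in\mathcal K_\theta$ the cost is
$$J_\theta(K)=\max_{|z|=1}\big\|M_K^{1/2}(zI-A_K)^{-1}\big\|,\tag{1}$$
and $J_\theta(K)=+\infty$ otherwise. The cost is semialgebraic in $(\theta,K)$ and locally Lipschitz where it is finite. There it satisfies
$$J_\theta(K)\ge\|R^{1/2}KC\|,\qquad J_\theta(K)\ge\frac{\lambda_{\min}(Q)^{1/2}}{1-\rho(A_K)}.\tag{2}$$
Hence $1/J_\theta(K)$ is continuous everywhere. If $C$ has full row rank and $\mathcal K_\theta\ne\varnothing$, the minimum $J_\theta^*$ is attained.

### 2.3 Equivalent plants and resonant gains

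For $U$ orthogonal, $t>0$ and $s=\pm1$, the plant
$$(sU^{\mathsf T}AU,\ st^{-1}U^{\mathsf T}B,\ tCU,\ U^{\mathsf T}QU,\ t^{-2}R)\tag{3}$$
has the same cost function as $\theta$. We call it *equivalent* to $\theta$. Every plant is equivalent to one with $Q$ diagonal and $R_{11}=1$. These normal forms make up an open set $\Theta_n\subset\mathbb R^{N(n)}$, where
$$N(n)=n^2+n(m+q+1)+\tfrac12m(m+1)-1.$$
If $Q$ has distinct eigenvalues, then $\theta$ has finitely many normal forms.

**Definition 2.1.** A gain $K\in\mathcal K_\theta$ is *resonant* if the maximum in (1) is attained at neither $z=1$ nor $z=-1$. The open set of resonant gains is denoted by $\mathcal R_\theta$.

### 2.4 Problem formulation: two zeroth-order oracles

The dimensions $m,q$ are known, and all five matrices of $\theta$ are unknown. The *exact* oracle returns $J_\theta(K)$. The *inexact* oracle returns it with an arbitrary error of size at most $\kappa$. Except in Section 5, the true plant satisfies the following.

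**Assumption 2.2.** We have $n\ge4$ and $2\le q\le n$.

## 3 Main Results

### 3.1 Optimization landscape

Our results hold for *regular* plants, which are defined by explicit algebraic conditions in Appendix A.

**Proposition 3.1.** *Under Assumption 2.2, the plants that are not regular lie in a proper algebraic subset, and hence form a null set. If $\theta$ is regular, every connected component of $\mathcal K_\theta$ contains resonant gains.*

**Theorem 3.2.** *Let $\theta$ be regular of order $n$. Let $\theta'$ be either an arbitrary plant of order at most $n$, or a regular plant of any order. If $J_{\theta'}=J_\theta$ on a nonempty open subset of $\mathcal R_\theta$, then $\theta'$ has order $n$ and is equivalent to $\theta$.*

All proofs are in the supplementary material. The central step is to recover the unobserved frequency. When two entries in one row of $K$ vary, each frequency contributes a conic, and a level set of $J_\theta$ lies on the envelope of these conics. The envelope is an irreducible curve of genus $6n-9$, on which $2\cos\omega$ is a rational function of degree four. We show that this is its only function of degree at most four, up to Möbius maps. Thus a short arc of one level set determines the whole family of conics. Comparing different levels then fixes the frequency scale, and a realization argument recovers the matrices.

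### 3.2 Warm-up: identification with known order

**Theorem 3.3.** *Let $N=N(n)$.*

*(1) Let $\theta$ be regular. For almost every $(K^1,\dots,K^{N+1})\in\mathcal R_\theta^{N+1}$, every plant of order at most $n$ with the same costs at these gains is equivalent to $\theta$.*

*(2) A measurable algorithm, possibly adaptive and randomized, that makes fewer than $N$ exact queries returns a plant equivalent to $\theta$ with probability zero, for almost every $\theta\in\Theta_n$.*

For example, $43$ evaluations suffice when $(n,m,q)=(4,2,3)$, and $41$ do not.

### 3.3 Analysis for the exact oracle case

We now drop the knowledge of $n$.

> **Algorithm 1: Sampling until a model is overdetermined**
>
> **Require:** a rule that draws each gain from a probability density on $\mathcal K_\theta$, which may depend on the past.
>
> **for** $t=1,2,\dots$ **do**
> 1. Draw $K^t$ and query $J_\theta(K^t)$.
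> 2. Stop if some regular plant $\theta'$, of some order $n'$, reproduces the observed cost at $N(n')+1$ of the drawn gains that lie in $\mathcal R_{\theta'}$.
>
> **Output:** $\theta'$ and a global minimizer of $J_{\theta'}$.

A suitable rule needs only a gain $K^0\in\mathcal K_\theta$, its cost, and a bound $\Lambda\ge\|B\|\,\|CQ^{-1/2}\|$. By the small-gain theorem, the *safe ball*
$$\{K':\|K'-K\|_F<1/(\Lambda J_\theta(K))\}$$
consists of stabilizing gains. The *safe rule* draws $K^t$ uniformly from the safe ball of $K^{s(t)}$, where $2^{s(t)}$ is the largest power of two dividing $t$.

**Theorem 3.4.** *Let $\theta$ be regular of order $n$. The following statements hold with probability one.*

*(1) Algorithm 1 stops exactly when $N(n)+1$ resonant gains have been drawn. It then returns a plant equivalent to $\theta$ and a global minimizer of $J_\theta$.*

*(2) Under the safe rule, from any $K^0\in\mathcal K_\theta$, all queries are stabilizing and the algorithm stops.*

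Several comments follow.

**Oracle complexity.** If $K^0$ is resonant and we sample from a sufficiently small ball around it, the count is exactly $N(n)+1$. From other starting points, the time spent finding resonant gains depends on the plant. No accuracy parameter enters in either case.

**Output controller.** The output is optimal over all components of $\mathcal K_\theta$, including those never visited. In particular, it is $(\delta,\epsilon)$-stationary for all admissible $\delta$ and $\epsilon$.

**Computation.** The stopping test and the final minimization can be carried out in exact real arithmetic by quantifier elimination. We make no claim of efficiency. Static output feedback stabilization is NP-hard even when the model is known [16].

## 4 Complexity for the Inexact Oracle Case

**Theorem 4.1.** *Let $N=N(n)$. For almost every $\theta\in\Theta_n$, almost every $(K^1,\dots,K^{N+1})\in\mathcal R_\theta^{N+1}$, and every compact $\mathcal C\subset\Theta_n$ containing $\theta$, there are $\kappa_0,L>0$ with the following property.*

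*Suppose the $N+1$ costs are observed with errors at most $\kappa\le\kappa_0$, and $\hat\theta\in\mathcal C$ fits each observation to within $\kappa$. Then $\hat\theta$ is within $L\kappa$ of a plant equivalent to $\theta$. Moreover, every global minimizer $\hat K$ of $J_{\hat\theta}$ stabilizes $\theta$ and satisfies*
$$J_\theta(\hat K)\le J_\theta^*+L\kappa.$$

Higher accuracy therefore requires better evaluations but no additional ones. The constants depend on the plant, the gains and $\mathcal C$. We do not bound them, and they may be very large.

## 5 Examples of Non-Identifiability

Call a peak at $z=1$ *nondegenerate* if it corresponds to a simple root of the polynomial in Lemma A.1.

**Proposition 5.1.** *Let $Q$ have distinct eigenvalues and let $I-A$ be invertible. Suppose the only peak at $K$ is a nondegenerate one at $z=1$. Then a continuum of inequivalent plants has the same cost as $\theta$ near $K$.*

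**Proposition 5.2.** *Let $m=q=1$ and $n\ge5$. On a nonempty open set of stabilizable plants, almost every plant shares its entire cost function with a continuum of inequivalent plants.*

## 6 Conclusion and Future Work

For generic plants satisfying Assumption 2.2, the zeroth-order $\mathcal H_\infty$ oracle contains the whole model. At resonant gains, one evaluation more than the number of parameters extracts it. We have not settled orders $n\le3$, or plants with one output and several inputs. Our lower bound concerns identification, and optimization alone might need fewer evaluations. Bounding the constants in Theorem 4.1 is the main step toward practical use.

## References

[1] X. Guo, D. Keivan, G. Dullerud, P. Seiler, and B. Hu. Complexity of derivative-free policy optimization for structured $\mathcal H_\infty$ control. *NeurIPS*, 2023.

[2] G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

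[3] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

[4] Y. Watanabe, F.-Y. Liao, and Y. Zheng. Policy optimization in robust control: Weak convexity and subgradient methods. Preprint, 2025.

[5] X. Guo and B. Hu. Global convergence of direct policy search for state-feedback $\mathcal H_\infty$ robust control. *NeurIPS*, 2022.

[6] X. Wang and Y. Tang. Zeroth-order nonsmooth nonconvex optimization with convex liftings and its application to state-feedback $\mathcal H_\infty$ policy optimization. arXiv:2608.23178, 2026.

[7] A. Soleymani and P. Jaillet. Algorithmic optimality guarantees for nonsmooth $H_\infty$ output-feedback policy search. arXiv:2609.06197, 2026.

[8] T. Holicki, C. W. Scherer, and S. Trimpe. Controller design via experimental exploration with robustness guarantees. arXiv:2003.08613, 2020.

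[9] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

[10] D. A. Forsyth. Recognizing algebraic surfaces from their outlines. *ICCV*, 1993.

[11] M. Gallet, N. Lubbes, J. Schicho, and J. Vršek. Reconstruction of surfaces with ordinary singularities from their silhouettes. *SIAM J. Appl. Algebra Geom.*, 2019.

[12] A. Beauville. Jacobiennes des courbes spectrales et systèmes hamiltoniens complètement intégrables. *Acta Math.*, 1990.

[13] M. Fortier Bourque and T. Ransford. Super-identical pseudospectra. *J. London Math. Soc.*, 2009.

[14] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[15] R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

[16] J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.

[17] H. Stichtenoth. *Algebraic Function Fields and Codes*, 2nd ed. Springer, 2009.

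# Supplementary Material

## A More on Problem Formulation

### A.1 The polynomial behind the cost

Put $c=z+z^{-1}$ and $p_K(z)=\det(zI-A_K)$, and define
$$\chi(c,\lambda,K)=\det\big[(z^{-1}I-A_K)^{\mathsf T}(zI-A_K)-\lambda M_K\big].$$
By transposition, the right side is invariant under $z\mapsto1/z$. It is therefore a polynomial in $(c,\lambda)$, of total degree at most $n$. Its part of degree $n$ is $(-1)^n\det(cA_K+\lambda M_K)$, and
$$\chi(c,0,K)=p_K(z)p_K(1/z).$$
We write
$$\chi=f_0(K)c^n+\big(f_1(K)+\lambda f_2(K)\big)c^{n-1}+\cdots.$$
Let $\Delta(\lambda,K)$ be the discriminant of $\chi$ as a form of degree $n$ in $c$. The coefficient of $c^{n-j}$ has degree at most $j$ in $\lambda$, so $\deg_\lambda\Delta\le n(n-1)$.

**Lemma A.1.** *Let $K\in\mathcal K_\theta$. If $\lambda<J_\theta(K)^{-2}$, then $\chi(\cdot,\lambda,K)>0$ on $[-2,2]$. If $\lambda=J_\theta(K)^{-2}$, it is nonnegative there and vanishes exactly at the peak frequencies. In particular, $\Delta(J_\theta(K)^{-2},K)=0$ for resonant $K$.*

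*Proof.* For $|z|=1$, the matrix defining $\chi$ is Hermitian. It is positive definite in the first case. In the second case it is positive semidefinite, and singular exactly at the peaks. An interior zero of a nonnegative polynomial is a multiple root. ∎

### A.2 Varying one row of the gain

Fix $K$ and a row index $i$, and put $b=Be_i$. Let $\mathcal M$ be the matrix of the quadratic form $x^{\mathsf T}Qx+u^{\mathsf T}Ru$ in $(x,v)\in\mathbb R^{n+1}$, where $u=-KCx+e_iv$. Define
$$L(z)=[\,zI-A_K,\ -b\,],\qquad G=L(1/z)^{\mathsf T}L(z)-\lambda\mathcal M,$$
$$V=\operatorname{diag}(C,1),\qquad W=V\operatorname{adj}(G)V^{\mathsf T}.$$
Adding a row vector $k$ to row $i$ of $K$ amounts to imposing $v=-kCx$. The cofactor formula for the restriction of $G$ to this hyperplane gives
$$\chi(c,\lambda,K+e_ik)=(k,1)\,W\,(k,1)^{\mathsf T}.\tag{A.1}$$

A *coordinate plane* through $K$ is obtained by varying two entries $k_1,k_2$ of one row. We give it homogeneous coordinates $\mathbf k=(k_1,k_2,k_0)$. By (A.1), $\chi(c,\lambda,\cdot)$ is a conic on this plane, and $\Delta(\lambda,\cdot)$ is a form of degree $4(n-1)$. The characteristic polynomial is affine on the plane, say $p_K+k_1g_1+k_2g_2$. In particular, the conic at $c=\infty$ is divisible by $k_0$.

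Put $\mathbf p=(g_1,g_2,p_K)$, and let
$$X_\lambda=\{\chi=\partial_c\chi=0\}\subset\mathbb P^1\times\mathbb P^2$$
be the scheme cut out by the two partial derivatives of the binary form $\chi$.

### A.3 Regular plants

A coordinate plane is *good* if the following conditions hold.

- **(G1)** The polynomials $g_1,g_2$ are linearly independent. The entries of $\mathbf p(z)\times\mathbf p(1/z)/(z-z^{-1})$, as forms of degree $n-1$ in $c$, have no common zero.
- **(G2)** The restrictions of $f_0,f_1,f_2$ are linearly independent.
- **(G3)** Reading $\Delta$ as a form of degree $n(n-1)$ in $\lambda$, we have $\Delta(\lambda,\cdot)\not\equiv0$ for every $\lambda\in\mathbb P^1$.
- **(G4)** For some $\lambda$, and hence for all but finitely many:
  - (a) $X_\lambda$ is a smooth curve and $\Delta(\lambda,\cdot)$ is squarefree;
  - (b) the conics $\chi(c,\lambda,\cdot)$ span a space of dimension at least five;
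  - (c) the three coefficients of $\chi|_{k_0=0}$, as forms of degree $n-1$ in $c$, have no common zero.

By (G1), the conic $\chi(c,0,\cdot)$ has rank two for every finite $c\ne\pm2$. By (G4c), only the conic at $c=\infty$ is divisible by $k_0$.

Now take $K=0$ and $i=1$, so that $\mathcal M=\operatorname{diag}(Q,R_{11})$. Since $G$ is singular at $\lambda=0$, we can write $\det G=-\lambda\sigma(c,\lambda)$ with $\deg\sigma\le n$. Let $S(c,\lambda)$ be the symmetric $3\times3$ matrix of the conic for the first two entries of this row.

**Definition A.2.** A plant satisfying Assumption 2.2 is *regular* if every coordinate plane through $0$ is good and the following conditions hold.

- **(H1)** We have $\operatorname{rank}C=q$, $\det A\ne0$ and $\operatorname{tr}A\ne0$. The pair $(A,b)$ is controllable and $(C,A)$ is observable. The entries of $C\operatorname{adj}(Q+\beta A)B$, as forms of degree $n-1$ in $\beta$, have no common zero.
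- **(H2)** We have $\det S=\lambda\sigma\tau$, where $\sigma$ and $\tau$ are irreducible in $\mathbb C[c,\lambda]$, of degrees $n$ and $2n-1$.
- **(H3)** The pair $\big(V,\ z\mathcal M^{-1}L(1/z)^{\mathsf T}L(z)\big)$ is observable for every $z\in\mathbb P^1$, where the second matrix is read as a form of degree two in $z$.

The transformations (3) only conjugate or rescale these objects, or replace $z$ by $-z$. Hence regularity is invariant under equivalence.

## B Detailed Proofs

### B.1 Proof of Proposition 3.1

We begin with the geometry of $X_\lambda$. Let $F$ and $H$ be the classes of $\mathcal O(1,0)$ and $\mathcal O(0,1)$.

**Lemma B.1.** *Suppose $X=X_\lambda$ is a smooth curve. Then it is irreducible of genus $6n-9$, its canonical class is $(2n-4)F+H$, and $c:X\to\mathbb P^1$ has degree four. The sections of $H$ on $X$ are the linear forms in $\mathbf k$. The projection of $X$ onto $\Gamma=\{\Delta(\lambda,\cdot)=0\}$ is birational if and only if $\Delta(\lambda,\cdot)$ is squarefree.*

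*Proof.* The curve is a complete intersection of two divisors of bidegree $(n-1,2)$. For $t=0,1$, consider the Koszul sequence
$$0\to\mathcal O(2-2n,t-4)\to\mathcal O(1-n,t-2)^{2}\to\mathcal I_X(0,t)\to0.$$
The middle term has no cohomology, and the left term has only $H^3$. So $H^0$ and $H^1$ of $\mathcal I_X(0,t)$ vanish. For $t=0$ this gives connectedness, and for $t=1$ it gives the claim about sections.

The intersection numbers are $F\cdot X=4$ and $H\cdot X=4(n-1)$. Adjunction gives the canonical class, whose degree is $12n-20$. Finally, the irreducible curve $\Gamma$ has degree $4(n-1)$ divided by the degree of $X\to\Gamma$, while $\Delta(\lambda,\cdot)$ has degree $4(n-1)$. ∎

Allow the plant to be complex, with $Q,R$ symmetric. All the conditions of Section A.3 are Zariski open, with those in (G4) open in $(\theta,K,\lambda)$. For (H2) this is explained below. The parameter space is irreducible, so **one example for each condition separately suffices**.

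We take $K=0$ and $R=I$. By symmetry we treat the first two entries of the first row, and we let $C$ denote its first two rows.

For $Q=0$, the matrix determinant lemma gives
$$\chi=p_k(z)p_k(1/z)-\lambda\,kC\operatorname{adj}(zI-A)\,P\,\operatorname{adj}(z^{-1}I-A)^{\mathsf T}C^{\mathsf T}k^{\mathsf T}\tag{B.1}$$
with $P=I$. Passing to $(T^{-1}AT,T^{-1}b,CT)$ gives (B.1) with $P=TT^{\mathsf T}$, so $P$ can be any nonsingular symmetric matrix. By the companion form, $p_0$ can be any monic polynomial of degree $n$, and $g_1,g_2$ any polynomials of lower degree.

In the *diagonal examples*, $A=\operatorname{diag}(a_j)$ with distinct $a_j\in(0,1)$, and the columns $C_j\in\mathbb R^2$ of $C$ are generic. We put
$$\ell_j=(k_1,k_2)C_j,\qquad h_j=1+a_j^2-a_jc,\qquad h=\prod_{j=1}^nh_j,\qquad c_j=a_j+a_j^{-1}.$$

**Conditions (G1) and (G2).** Take $p_k=z^n+k_1z+k_2$. Up to sign, the cross product in (G1) has entries $(z^j-z^{-j})/(z-z^{-1})$ for $j=1,n-1,n$. One is constant and one has degree $n-1$, so they have no common zero.

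In (B.1) we have $f_0=k_2$, $f_1=k_1$ and
$$f_2=-kCP\operatorname{adj}(-A)^{\mathsf T}C^{\mathsf T}k^{\mathsf T}.$$
This quadratic form is nonzero for suitable $P$, because $kC\operatorname{adj}(-A)b=k_2$.

**Condition (G3).** Take a diagonal example with $B=0$ and $Q$ generic diagonal. With $\tilde h_j=h_j-\lambda Q_{jj}$,
$$\chi=\prod_j\tilde h_j-\lambda\sum_j\ell_j^2\prod_{i\ne j}\tilde h_i.$$
At $k=0$ the roots are distinct for $\lambda=0$ and $\lambda=\infty$. For any other $\lambda$, at most one pair $\tilde h_i,\tilde h_j$ shares a root. In that case choose a small $k$ with $\ell_i=0\ne\ell_j$. Then $\chi/\tilde h_i$ has simple roots and does not vanish at the shared root, so $\Delta\ne0$.

**Condition (G4a).** Take a diagonal example in (B.1) with $\lambda=1$, and put $\ell_0=k_0$ and $a_0=c_0=\infty$. Then
$$\chi=Y(z)^{\mathsf T}\,\Xi\,Y(1/z),\qquad Y=p_0(z)\Big(\ell_0,\frac{\ell_1}{z-a_1},\dots,\frac{\ell_n}{z-a_n}\Big)^{\mathsf T},$$
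where $\Xi=\binom1b\binom1b^{\mathsf T}-\operatorname{diag}(0,P)$. Up to scale, $\Xi$ is a generic symmetric matrix.

Fix $\mathbf k$ and let $I(\mathbf k)=\{j:\ell_j(\mathbf k)=0\}$. The entries of $Y$ span the forms of degree $n$ in $z$ that vanish at $a_j$ for $j\in I(\mathbf k)$. Every form in $c$ factors as $y(z)y(1/z)$. Hence:

> $(*)$ As $\Xi$ varies, $\chi(\cdot,\mathbf k)$ ranges over all forms of degree $n$ that vanish at $c_j$ for $j\in I(\mathbf k)$.

At the origin $o=(0,0,1)$ we have $\chi=\Xi_{00}h$, which has simple roots. So $X$ has no point over $o$. At every other point, $|I(\mathbf k)|\le2$. Away from the lines $\mathcal L_j=\{c=c_j,\ \ell_j=0\}$, property $(*)$ shows that $\chi=\partial_c\chi=0$ imposes two independent linear conditions on $\Xi$. By generic smoothness, $X$ is a smooth curve there for generic $\Xi$.

On $\mathcal L_j$ the function $\chi$ vanishes. By $(*)$, the restrictions of $\partial_c\chi$ to $\mathcal L_j$ form a base-point-free system of quadratics. A generic member thus has two simple zeros. These zeros do not depend on row and column $j$ of $\Xi$, since $Y_j=0$ when $\ell_j=0$.

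On the other hand, $\chi(c_j,\cdot)$ is a nonzero constant times $\ell_j\ell_j'$, where $\ell_j'=\sum_i\Xi_{ji}Y_i(1/a_j)$. Since $Y(1/a_j)\ne0$, a generic row $j$ makes $\ell_j'$ nonzero at both zeros. At those points $d\chi$ is a nonzero multiple of $d\ell_j$, while $d(\partial_c\chi)$ is nonzero along $\mathcal L_j$. So $X$ is a smooth curve everywhere.

The irreducible image $\Gamma$ avoids $o$ and contains two points of $\{\ell_1=0\}$. It is therefore none of the lines $\{\ell_j=0\}$. Off these lines, $(*)$ shows that having two distinct multiple roots is a condition of codimension two on $\Xi$. For generic $\Xi$ it occurs at only finitely many $\mathbf k$. Thus $X\to\Gamma$ is birational, and $\Delta$ is squarefree by Lemma B.1.

**Condition (G4b).** In the same linear family, take $\Xi_{00}=\Xi_{11}=\Xi_{22}=\Xi_{33}=\Xi_{04}=\Xi_{40}=1$ and all other entries zero. The conics at $c_0,\dots,c_4$ span $\ell_0^2,\ell_1^2,\ell_2^2,\ell_3^2,\ell_0\ell_4$. These are independent, so the condition holds for generic $\Xi$.

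**Condition (G4c).** Take $\lambda=0$ and $(g_1,g_2)=(z^{n-1},1)$. Then
$$\chi|_{k_0=0}=k_1^2+k_2^2+k_1k_2(z^{n-1}+z^{1-n}).$$

**Condition (H1).** Only the last requirement needs an example. Take $A=I$, $b=\mathbf 1$ and $Q$ diagonal with distinct entries. The entries of $C\operatorname{adj}(Q+\beta A)b$ are then arbitrary polynomials of degree at most $n-1$.

**Condition (H2).** A diagonal example with $b=0$ and $Q=\mathbf 1\mathbf 1^{\mathsf T}$ gives $\sigma=h-\lambda\sum_jh/h_j$. This is linear in $\lambda$ with coprime coefficients, so it is irreducible of degree $n$.

Where $\det G=0$, the matrix $W$ has rank at most one, and hence $\det S=0$. Thus $\lambda\sigma$ divides $\det S$ for generic plants. By continuity it does so whenever $\sigma\not\equiv0$. The quotient $\tau$ has degree at most $2n-1$ and depends regularly on the plant. Irreducibility of forms is an open condition, so (H2) is open.

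Now take a diagonal example with $Q=0$. Put $\Sigma=\sum_jC_jC_j^{\mathsf T}/h_j$ and $v=\sum_jb_jC_j/h_j$. Then $\sigma=h$, and (B.1) becomes
$$\chi/h=(k_0+\text{a linear form in }k)^2-\tfrac14(c^2-4)(kv)^2-\lambda k\Sigma k^{\mathsf T}.$$
It follows that
$$\tau=\lambda h\nu+\tfrac14(c^2-4)\,h^2\,v^{\mathsf T}\operatorname{adj}(\Sigma)\,v,\qquad \nu=h\det\Sigma=h\sum_{i<j}\frac{\det[C_i,C_j]^2}{h_ih_j}.$$
For generic real $C$, the polynomial $\nu$ has degree $n-2$ and does not vanish at $\pm2$ or at any $c_j$. Also $\Sigma$ is never the zero matrix at finite $c$, since its diagonal entries depend on different rows of $C$.

At $c_j$, the second term of $\tau$ is a nonzero multiple of $b_j^2\nu(c_j)$. At a root of $\nu$ it is nonzero for generic $b$, because $\operatorname{adj}\Sigma\ne0$ and $v$ ranges over $\mathbb C^2$. So $\tau$ is linear in $\lambda$ with coprime coefficients. It is irreducible of degree $2n-1$.

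**Condition (H3).** Take $b=0$ and $\mathcal M=I$. Let $A$ be the nilpotent shift, and let $C$ have rows $e_1^{\mathsf T},e_n^{\mathsf T}$. For $z\ne0,\infty$, the upper-left block is tridiagonal with nonzero off-diagonal entries, so its eigenvectors have nonzero first entry. For $z=0,\infty$, its eigenvectors are multiples of $e_1$ or $e_n$.

This proves the first claim of the proposition. By openness, a regular plant also has the property that **all coordinate planes through $K$ are good, for every $K$ outside a proper algebraic set**.

For the second claim, choose such a $K$ in the given component, and a coordinate plane through it. On this plane, $p(1)$ and $(-1)^np(-1)$ are affine functions that are positive at $K$. Two closed half-planes through the origin share a ray, so there is a ray from $K$ on which neither function decreases. By (G1), the coefficients of $p$ are unbounded along the ray, so it leaves $\mathcal K_\theta$. At the first exit point, $\pm1$ are not closed-loop eigenvalues. As we approach this point, the gains at $z=\pm1$ stay bounded, while $J_\theta\to\infty$ by (2). ∎

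### B.2 Proof of Theorem 3.2

Let $\mathcal U\subset\mathcal R_\theta$ be an open ball on which the two costs agree. Primes denote objects attached to $\theta'$. We recover, in turn, the conics, the polynomial $\chi$, and the plant.

**Lemma B.2.** *Let $\Pi$ be a good plane meeting $\mathcal U$. Then $n'=n$. For infinitely many $\lambda$ there are $\mu,\alpha\ne0$ and $\beta$, possibly depending on $\lambda$, such that*
$$\chi'(c,\lambda,\cdot)=\mu\,\chi(\alpha c+\beta,\lambda,\cdot)\quad\text{on }\Pi.\tag{B.2}$$

*Proof.* By Lemma A.1 and (G3), $J_\theta$ is not constant on the disc $D=\Pi\cap\mathcal U$. Fix $\lambda$ in the interior of the range of $J_\theta^{-2}$ on $D$, such that (G4) holds. Put $\Omega=\{k\in D:J_\theta^{-2}>\lambda\}$. Its boundary $E$ in $D$ disconnects $D$, so it is infinite. By Lemmas A.1 and B.1, $E$ lies on the irreducible curve $\Gamma$ of degree $4(n-1)\ge12$.

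*Step 1: the order.* The conics $\chi'(\pm2,\lambda,\cdot)$ are positive on $\Omega$. They are thus nonzero, and meet $\Gamma$ in finitely many points. So all but finitely many points of $E$ are resonant for $\theta'$ as well.

Let $\psi(c,k)$ be the product of the distinct real irreducible factors of $\chi'(c,\lambda,k)$ that involve $k$. For $k\in\Omega$, no factor of $\chi'$ vanishes on $[-2,2]$. Hence for $k\in E$, the polynomial $\psi(\cdot,k)$ has a zero in $[-2,2]$ but does not change sign there. For all but finitely many $k\in E$ this zero is interior, and therefore multiple.

Let $e=\deg_c\psi\le n'$. Since $\psi$ is squarefree, its discriminant in $c$ is a nonzero polynomial in $k$. It vanishes on $\Gamma$, so
$$4(n-1)\le(2e-2)\deg_k\psi\le4(n'-1).$$
Thus $n'\ge n$. If $\theta'$ is regular, we can exchange the plants on the nonempty open set $\mathcal U\cap\mathcal R_{\theta'}$ and obtain $n\ge n'$. Under either hypothesis of the theorem, $n'=n$.

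Both inequalities are then equalities. So $\psi$ is a constant multiple of $\chi'$, and $\Delta'(\lambda,\cdot)$ is a nonzero constant multiple of $\Delta(\lambda,\cdot)$.

*Step 2: a second frequency function.* Since $\Delta'$ is squarefree, its gradient is nonzero at a general $\mathbf k\in\Gamma$. The form $\chi'(\cdot,\mathbf k)$ is then a smooth point of the discriminant hypersurface, so it has exactly one multiple root. This root defines a morphism $c':X\to\mathbb P^1$.

For any $a\in\mathbb P^1$, the conics $\chi'(a,\cdot)$ and $\partial_c\chi'(a,\cdot)$ intersect inside $\Gamma$, which contains no line or conic. So both are nonzero, and they meet in at most four points. The same holds for $\chi$. In particular, $c'$ is nonconstant of degree at most four.

*Step 3: a fibre determines its conic.* For general $a$, the fibre $c^{-1}(a)$ consists of four transversal intersection points of $\chi(a,\cdot)$ and $\partial_c\chi(a,\cdot)$. At these points $X\to\mathbb P^2$ is an immersion. Differentiating $\chi=0$ along $X$, and using $\partial_c\chi=0$, shows that $\chi(a,\cdot)$ is tangent to the curve at all four points.

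It is the only such conic up to scale. Indeed, any conic through the four points belongs to the pencil spanned by $\chi(a,\cdot)$ and $\partial_c\chi(a,\cdot)$, and the latter is transversal to the curve.

*Step 4: the frequency function is unique.* Riemann's inequality [17, Section 3.11] states that a function field generated by two functions of degrees $d_1,d_2$ has genus at most $(d_1-1)(d_2-1)$. Since $6n-9>9$, the field $\mathbb C(c,c')$ has index two or four in $\mathbb C(X)$.

Suppose the index is two. Then $X$ has a nontrivial involution $\iota$ fixing $c$. It preserves $F$ and the canonical class, and hence $H$. By Lemma B.1, it is induced by a linear map $\iota\ne\pm I$ of $\mathbb C^3$, which we normalize by $\iota^2=I$. Step 3 gives $\chi(a,\iota\mathbf k)=\pm\chi(a,\mathbf k)$ for general $a$. One sign occurs for infinitely many $a$, and hence for all. But the eigenspaces of $\iota$ on conics have dimensions four and two, which contradicts (G4b).

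So the index is four, and $c'\in\mathbb C(c)$. Since $\deg c'\le4$, we have $c=\phi(c')$ for a Möbius map $\phi$. The conic $\chi'(a,\cdot)$ is tangent to the curve along the fibre $c'=a$, by the same differentiation as before. By Step 3 it is proportional to $\chi(\phi(a),\cdot)$.

Both families are forms of degree $n$ in $a$ with no zero member, so in homogeneous coordinates the factor is constant. Finally, $\chi'(\infty,\cdot)$ is divisible by $k_0$, so (G4c) gives $\phi(\infty)=\infty$. This is (B.2). ∎

**Lemma B.3.** *After possibly replacing $(A',B')$ by $(-A',-B')$, we have $p'_K=p_K$ and $\chi'=\chi$ for all $K$.*

*Proof.* Comparing the two highest coefficients in (B.2) gives
$$f_0'=\mu\alpha^nf_0,\qquad f_1'+\lambda f_2'=\mu\alpha^{n-1}(f_1+\lambda f_2+n\beta f_0).$$
So $\mu\alpha^n$ is independent of $\lambda$. By (G2), each of $1/\alpha$, $\lambda/\alpha$ and $\beta/\alpha$ agrees with an affine function of $\lambda$ on an infinite set. Hence $\alpha,\mu$ are constant and $\beta=\beta_0+\beta_1\lambda$. Identity (B.2) now holds for all $\lambda$.

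At $\lambda=0$ and $c=\pm2$, its left side is the square of a linear form. By (G1), the map $c\mapsto\alpha c+\beta_0$ preserves $\{2,-2\}$. Thus $\alpha=\pm1$ and $\beta_0=0$.

For $K\in\Pi\cap\mathcal U$, we obtain $|p'_K(z)|^2=\mu|p_K(\alpha z)|^2$ on the unit circle. Both $p_K$ and $p'_K$ are monic and Schur stable of degree $n$. Jensen's formula gives $\mu=1$, and uniqueness of the stable spectral factor gives $p'_K(z)=\alpha^np_K(\alpha z)$.

One of these two polynomial identities holds at each $K$ in a dense subset of $\mathcal U$, so one of them holds for all $K$. After the sign change if necessary, $p'_K=p_K$. Then $\alpha=1$ on every good plane through a gain $K\in\mathcal U$ with $\operatorname{tr}A_K\ne0$.

On each such plane, the rational function $(f_2'-f_2)/(nf_0)$ equals the constant $\beta_1$. Every entry of $K$ varies in some coordinate plane, so all partial derivatives of this function vanish. Hence, for a single $\beta_1$ and all $K$,
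$$\chi'(c,\lambda,K)=\chi(c+\beta_1\lambda,\lambda,K).$$
The coefficients of $\lambda^n$ give $\det M'_K=\det(M_K+\beta_1A_K)$. The left side is even in $K$. The linear term of the right side is
$$-\beta_1\operatorname{tr}\big(C\operatorname{adj}(Q+\beta_1A)BK\big).$$
By (H1), $\beta_1=0$. ∎

**Lemma B.4.** *If $n'=n$, $p'_K=p_K$ and $\chi'=\chi$ for all $K$, then $\theta'$ is equivalent to $\theta$.*

*Proof.* We use the matrices of Section A.2 with $K=0$ and $i=1$. By (A.1), $W$ and $W'$ have the same symmetric part.

*Step 1: $\det G'=\det G$.* At $\lambda=0$ we have
$$\operatorname{adj}G=\xi(z)\xi(1/z)^{\mathsf T},\qquad \xi=\begin{pmatrix}\operatorname{adj}(zI-A)b\\ p_0(z)\end{pmatrix},\tag{B.3}$$
and likewise for $\theta'$. Thus $\sigma'(c,0)=\xi'(1/z)^{\mathsf T}\mathcal M'\xi'(z)\not\equiv0$. Also $\deg\sigma'=n$, since its coefficient of $\lambda^n$ is $(-1)^n\det\mathcal M'$.

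Where $\sigma'=0$, the matrix $W'$ has rank at most one, so $\det S=0$. Every irreducible factor of $\sigma'$ therefore divides $\lambda\sigma\tau$. It is not $\lambda$, and it is not $\tau$ because $2n-1>n$. So $\sigma'$ is a constant multiple of $\sigma$, and the constant is positive. The scaling $t$ in (3) multiplies $\sigma'$ by $t^{-2}$ and leaves $W'$ unchanged. We may thus assume $\sigma'=\sigma$.

*Step 2: $W'=W$.* Since $W(z)^{\mathsf T}=W(1/z)$, the antisymmetric part of $W$ is $(z-z^{-1})Z(c,\lambda)$ with $\deg Z\le n-1$. On the curve $\sigma=0$, both $W$ and $W'$ have rank at most one and define the same quadratic form. Unique factorization of that form gives $W'=W$ or $W'=W^{\mathsf T}$ at each point.

As $\sigma$ is irreducible of degree $n$, it follows that $Z'=Z$ or $Z'=-Z$ identically. At $\lambda=0$, the vector $V\xi$ in (B.3) is determined by the polynomials $p_K$, so $Z'(c,0)=Z(c,0)$. This is nonzero by (G1). Hence $W'=W$, and
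$$V'G'^{-1}V'^{\mathsf T}=VG^{-1}V^{\mathsf T}.\tag{B.4}$$

*Step 3: a constant change of coordinates.* Put
$$\hat V=V\mathcal M^{-1/2},\qquad \hat G(z)=\mathcal M^{-1/2}L(1/z)^{\mathsf T}L(z)\mathcal M^{-1/2}.$$
Expanding (B.4) at $\lambda=\infty$ shows that the matrices $\hat V\hat G^j\hat V^{\mathsf T}$ agree for the two plants. Let $\mathcal O(z)$ be the polynomial matrix with block rows $\hat V(z\hat G)^j$, for $0\le j\le n+1$.

On the unit circle $\hat G$ is Hermitian, so $\mathcal O\mathcal O^*=\mathcal O'\mathcal O'^*$. By (H3), the first $n+1$ block rows of $\mathcal O$ have full column rank. Hence $\mathcal O'=\mathcal OU(z)$ for a unique unitary $U(z)$. Comparing block rows gives $\hat V'=\hat VU$ and $\hat GU=U\hat G'$.

The function $U(z)$ is rational. By (H3), $\mathcal O(z)$ is injective at every finite $z$. It is also injective at $\infty$ after dividing block $j$ by $z^{2j}$. So $U$ has no pole on $\mathbb P^1$ and is constant. Evaluating at $z=1$ shows that it is real. Therefore $T=\mathcal M^{-1/2}U\mathcal M'^{1/2}$ satisfies
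$$V'=VT,\qquad \mathcal M'=T^{\mathsf T}\mathcal MT,\qquad L'(1/z)^{\mathsf T}L'(z)=T^{\mathsf T}L(1/z)^{\mathsf T}L(z)T.$$

*Step 4: the plant.* The first identity shows that the last row of $T$ is $(0,1)$. The second then gives $T=\operatorname{diag}(T_1,1)$, so $C'=CT_1$ and $Q'=T_1^{\mathsf T}QT_1$. Comparing kernels in the third identity on the unit circle gives
$$T_1(zI-A')^{-1}b'=(zI-A)^{-1}b.$$
By controllability, $A'=T_1^{-1}AT_1$. The coefficient of $z^{-1}$ in the same identity gives $A'=T_1^{\mathsf T}AT_1$. Since $A$ is invertible, $T_1$ is orthogonal.

We may now assume $(A',C',Q')=(A,C,Q)$. The terms of $p_K$ that are linear in $K$ give $C\operatorname{adj}(zI-A)(B'-B)=0$. Hence $B'=B$ by observability. Finally, $\det M'_K=\det M_K$, and the quadratic term of $\det M_K$ is
$$\det Q\cdot\operatorname{tr}(RKCQ^{-1}C^{\mathsf T}K^{\mathsf T}).$$
This gives $R'=R$. ∎

Lemmas B.2–B.4 prove Theorem 3.2.

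### B.3 Proof of Theorem 3.3

The next lemma is the dimension count of [9], with the true plant held fixed.

**Lemma B.5.** *Fix $\theta$ and $n'$. Almost every tuple in $\mathcal K_\theta^{N(n')+1}$ has the following property. If a plant $\theta'$ of order $n'$ has the same costs as $\theta$ at all gains of the tuple, then $J_{\theta'}=J_\theta$ near one of them.*

*Proof.* Put $N'=N(n')$ and $d=mq$. For $\theta'\in\Theta_{n'}$, let $E_{\theta'}$ be the set of non-interior points of $\{K\in\mathcal K_\theta:J_{\theta'}(K)=J_\theta(K)\}$. These sets form a semialgebraic family, and each has dimension at most $d-1$. The exceptional tuples lie in $\bigcup_{\theta'}E_{\theta'}^{N'+1}$, whose dimension is at most
$$N'+(N'+1)(d-1)<(N'+1)d.\qquad∎$$

**Proof of Statement 1.** Apply Lemma B.5 for each $n'\le n$ to the first $N(n')+1$ gains, and then apply Theorem 3.2.

**Proof of Statement 2.** By Fubini's theorem we may assume that the algorithm is deterministic. Restrict $\Theta_n$ to plants whose $Q$ has distinct eigenvalues. We show by induction on $r$ that an algorithm with $r$ queries succeeds only on a null subset of any semialgebraic $C^1$ submanifold of dimension greater than $r$.

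For $r=0$, the success set is finite. For $r\ge1$, the reciprocal of the first answer is a semialgebraic function of $\theta$. Outside a null set, the manifold splits into finitely many open pieces on which this function is constant or a $C^1$ submersion. Each fibre has dimension greater than $r-1$, and on it the rest of the algorithm makes $r-1$ queries. The induction hypothesis and Fubini's theorem complete the proof. ∎

### B.4 Proof of Theorem 3.4

**Proof of Statement 1.** Each finite subtuple of the drawn gains has an absolutely continuous law. Almost surely, all subtuples have the property in Lemma B.5, for every $n'$.

If the stopping test succeeds with $\theta'$, the costs therefore agree on a nonempty open subset of $\mathcal R_{\theta'}$. Both plants are regular, so Theorem 3.2, with their roles exchanged, shows that they are equivalent. In particular, $N(n)+1$ of the drawn gains are resonant for $\theta$. Conversely, as soon as that many have been drawn, $\theta$ itself passes the test.

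**Proof of Statement 2.** All queries lie in safe balls. Suppose the sampling is continued forever. Each queried gain is used as a centre infinitely often, so almost surely the queries are dense in its safe ball.

The safe radius is positive and continuous on $\mathcal K_\theta$. Hence every point of $\mathcal K_\theta$ in the closure of the queries lies in one of these balls. That closure is thus both open and closed in $\mathcal K_\theta$, so it contains the component of $K^0$. By Proposition 3.1, infinitely many queries are resonant. Statement 1 now applies. ∎

### B.5 Proof of Theorem 4.1

Consider the open semialgebraic set of pairs $(\theta,\mathbf K)$ such that $\theta\in\Theta_n$ is regular, $Q$ has distinct eigenvalues, and $\mathbf K\in\mathcal R_\theta^{N+1}$. Put $\Phi(\theta,\mathbf K)=(J_\theta(K^i))_i$. Outside a closed null set, $\Phi$ is $C^1$ and $\partial_\theta\Phi$ has locally constant rank.

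Suppose this rank were less than $N$ on an open set. The constant rank theorem would then give, through each of its points, a curve of plants with the same data. This contradicts Theorem 3.3(1), because each plant has finitely many normal forms. So the rank is $N$ for almost every pair.

Fix such a pair. For $\theta'$ near $\theta$,
$$\|\theta'-\theta\|\le L_1\|\Phi(\theta',\mathbf K)-\Phi(\theta,\mathbf K)\|_\infty.$$
The same estimate holds at the other normal forms of $\theta$, since they are obtained by signed permutations of the coordinates that preserve the cost. By Theorem 3.3(1), these are the only points of $\Theta_n$ that fit the exact data.

The costs of $\hat\theta$ differ from the exact data by at most $2\kappa$. Since $\mathcal C$ is compact and $1/J$ is continuous, a small enough $\kappa$ places $\hat\theta$ in one of these neighbourhoods. After an equivalence, $\|\hat\theta-\theta\|\le2L_1\kappa$.

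Let $\mathcal B$ be a small closed ball around $\theta$. By (2) and the full row rank of $C$, the set
$$\{(\theta',K):\theta'\in\mathcal B,\ J_{\theta'}(K)\le J_\theta^*+1\}$$
is compact. So $J$ is finite and Lipschitz on a neighbourhood of it. If $K^*$ minimizes $J_\theta$ and $\kappa$ is small, this set contains $(\hat\theta,K^*)$ and $(\hat\theta,\hat K)$. Therefore
$$J_\theta(\hat K)\le J_{\hat\theta}(\hat K)+L_2\kappa\le J_{\hat\theta}(K^*)+L_2\kappa\le J_\theta^*+2L_2\kappa.\qquad∎$$

### B.6 Proofs of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** Take $\theta$ in normal form. For nearby plants and gains, every peak is close to $c=2$, where $\partial_c\chi\ne0$. By Lemma A.1 no such peak is interior, so the cost equals the gain at $z=1$.

For $O$ orthogonal and close to $I$, put $A'=I-O(I-A)$ and $B'=OB$, and keep $C,Q,R$. Then $I-A'_K=O(I-A_K)$ for every gain, so the gain at $z=1$ is unchanged. Distinct matrices $O$ give distinct normal forms, and each equivalence class contains only finitely many. ∎

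**Proof of Proposition 5.2.** Start from $Q=I$ and $R=0$. Let $A$ be diagonal with distinct entries in $(-1,1)$, and let $B=C^{\mathsf T}$ have no zero entry. For every real $k$, the matrix $A_k$ is symmetric with simple eigenvalues $\mu_j$, and
$$\chi=\prod_j(1+\mu_j^2-\mu_jc-\lambda).$$
When $\|A_k\|\le1$, we have $J^{-2}=(1-\|A_k\|)^2$. At this value of $\lambda$, all zeros of $\chi$ in $[-2,2]$ are simple.

We claim that nearby plants with $R>0$ have no resonant gain. Their stabilizing gains are uniformly bounded, because $|\operatorname{tr}A_k|<n$ and $CB\ne0$. So a sequence of counterexamples would produce, in the limit, a multiple zero in $[-2,2]$, which is impossible.

For these plants, $\mathcal K_\theta$ is nonempty and bounded. Each of its boundary points is a root of one of the affine functions $p_k(\pm1)$, since otherwise the nearby stabilizing gains would be resonant. Thus $\mathcal K_\theta$ is the interval between those two roots. Both this interval and the cost on it are determined by the polynomials $\chi(\pm2,\lambda,k)$.

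These polynomials have at most $6(n+1)$ coefficients, whereas $N(n)=n^2+3n>6(n+1)$ for $n\ge5$. By the constant rank theorem, almost every normal form in this open set lies on a curve of normal forms with the same cost function. ∎
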